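# Scheduling a Coarse Learner: Manipulation, Memory, and Valuation Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coarse Q-learner keeps one valuation per category and updates it from the products she picks. I determine what a platform can make her do when it chooses her menus and may show any product on its own. The learner is myopic, payoffs lie in $[0,1]$ with generic means, and the horizon and her payoff sensitivity are large. Her step sizes depend on visit counts and have a memory parameter $c\in[0,1]$, which runs from forgetful Q-learning ($c=0$) to Bayesian averaging ($c=1$).

For any number of categories, the attainable frequencies of menus and choices form a convex set, described by one calibration condition per category. Fixed lists of menus attain the whole set, and the set grows with $c$. In the worst case the learner falls short of her safe payoff by exactly $c^{1/(1-c)}$, which is $1/\mathrm e$ for a Bayesian. With binary payoffs and an unconstrained platform, no consistent category-by-category valuation rule is less exploitable than forgetful Q-learning. Finally, if $c>0$ and sensitivity grows without bound, the possible long-run frequencies that use every category are exactly the valuation equilibria.

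**Keywords:** Coarse Q-learning, Platform Design, Valuation Equilibrium

**JEL Codes:** C73, D83, D91, L12

## 1 Introduction

Nora buys coffee beans through an app. She remembers how much she has enjoyed each country of origin, but does not keep track of individual lots. Each week the app shows her a few bags, and she usually takes one from the origin with the best record. The app knows which lots are good, earns more on some than on others, and decides what to show and when.

Nora is the coarse Q-learner of Jehiel and Satpathy (2026), henceforth JS. They draw her menus independently from a fixed distribution and find that her valuations may tie, depend on her prior, or cycle. Their application, however, concerns a platform, and a platform has no reason to draw menus independently. This paper asks how much of Nora's behavior is determined by her learning rule once the menus are chosen strategically.

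With $n$ categories, the platform faces a stochastic control problem in $n$ valuations and $n$ visit counts. The main result, Theorem 1, solves it in the limit of a long horizon and high sensitivity. I assume that Nora is myopic, that payoffs lie in $[0,1]$, that products in different categories have different means, and that any product can be shown alone. Her step size after $N$ trials of a category is $1/w(N)$, where $w$ is concave and the step sizes are square-summable. Only $c=\lim w(N)/N$ matters, and I take $c\le 1$.

The solution separates across categories. When a category is chosen, its valuation must be at least the mean of the worst product of each category on the menu. At each valuation level, the disappointment it delivers must fit within a budget proportional to $c$. Nothing else restricts the outcome. A list of menus fixed in advance attains any outcome that meets these conditions, and a platform that watches Nora's valuations can attain no other. For a Bayesian learner the conditions reduce to $n^2$ linear inequalities.

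The characterization has two implications for how one should learn. First, long memory is a liability. Call the highest worst-case mean among the available categories the safe value of a menu. A forgetful learner ($c=0$) earns at least the safe value on average. With memory $c$ she can be held $c^{1/(1-c)}$ below it, and this bound is sharp (Theorem 2). Second, forgetful Q-learning is an optimal defense. With binary payoffs, an unconstrained platform does at least as well against every other consistent rule that values each category from its own payoff record, whatever the platform's objective (Theorem 3).

The last result concerns the valuation equilibrium of Jehiel and Samet (2007). JS show that these equilibria can form a continuum, that logit learning from independent menus generically selects finitely many valuation vectors, and that learning may converge to none. Theorem 4 gives the whole concept a learning foundation. Suppose $c>0$ and sensitivity increases without bound over time. Among outcomes that use every category, those to which frequencies can converge under some ordering of menus are exactly the valuation equilibria. These include equilibria with intransitive choices.

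Section 2 sets up the model and Section 3 gives two examples. Section 4 states the results. Sections 5 and 6 discuss their use and the literature, and Section 7 concludes. Proofs are in the appendix.

## 2 Model

### 2.1 Primitives

A finite set $\mathcal A$ of alternatives is partitioned into $n\ge2$ similarity classes. Alternative $a$ yields independent payoffs in $[0,1]$ from a fixed law with mean $\mu_a$. The *floor* and *ceiling* of class $s$ are
$$\underline\mu_s=\min_{a\in s}\mu_a,\qquad \bar\mu_s=\max_{a\in s}\mu_a ,$$
and its *range* is $[\underline\mu_s,\bar\mu_s]$.

**Assumption 1.** Alternatives in different classes have different means. Let $\kappa>0$ be the smallest such difference.

A menu is a nonempty set $\psi\subseteq\mathcal A$. Nora chooses a class $s$ that meets $\psi$ and receives a uniformly drawn member of $s\cap\psi$. I call $e=(\psi,s)$ a *transaction*, and the other classes that meet $\psi$ its *rivals*. Let $E$ be the set of transactions and $E_s$ those in which $s$ is chosen. The expected payoff and the *safe value* of $e$ are
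$$\pi(e)=\frac1{|s\cap\psi|}\sum_{a\in s\cap\psi}\mu_a,\qquad h(e)=\max_{s':\,s'\cap\psi\ne\emptyset}\underline\mu_{s'} .$$

A *sample* is a menu with one alternative. By randomizing between the worst and best members of a class, the platform can offer a sample of that class with any mean in its range.

### 2.2 Discrete-time Learning Model

Nora starts with valuations $v_0\in[0,1]^n$. In period $t\ge1$ she sees menu $\psi_t$ and picks an available class $s_t$ with probability proportional to $\exp(\beta_t v_{t-1}(s_t))$. She receives $r_t$ and updates
$$v_t(s)=v_{t-1}(s)+\mathbf 1\{s_t=s\}\,\frac{r_t-v_{t-1}(s)}{w(N_{t-1}(s))},\tag{1}$$
where $N_t(s)$ counts her choices of $s$ through period $t$.

**Assumption 2.** The function $w:[0,\infty)\to[1,\infty)$ is nondecreasing and concave, $\sum_N w(N)^{-2}<\infty$, and
$$c:=\lim_{N\to\infty}w(N)/N\le1 .$$
The sensitivities $\beta_t>0$ are nondecreasing, with $\beta_t=o(\log t)$ and limit $\beta_\infty\le\infty$.

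Rule (1) is the myopic rule of JS with count-based step sizes. Their conjugate Bayesian has $w(N)=1+n_0+N$, so $c=1$. The usual Q-learning choice $w(N)=(1+N)^a$ with $1/2<a<1$ has $c=0$. I call every rule with $c=0$ *forgetful*. Constant sensitivity is allowed.

The platform knows the primitives and the learning rule. A *strategy* selects each menu, possibly at random, as a function of all past menus, choices and payoffs. A *list* is a deterministic sequence of menus.

An *outcome* is a distribution $x\in\Delta(E)$. The realized outcome $x_T$ is the empirical distribution of the first $T$ transactions. Distances between outcomes are in the $\ell_1$ norm. Assumptions 1 and 2 are maintained throughout.

### 2.3 Calibrated Outcomes and Valuation Equilibria

To motivate the main definition, treat the experience $N\in(0,X]$ with one class as continuous. Suppose the class currently delivers mean payoff $P(N)$. The continuous analogue of (1) for its valuation $u$ is $cNu'(N)=P(N)-u(N)$. For any continuous, piecewise $C^1$ solution with values in $[0,1]$ and any $C^1$ function $\phi$, integration by parts gives
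$$\int_0^X\phi'(u)(u-P)\,dN=c\int_0^X\phi(u)\,dN-cX\phi(u(X)).\tag{2}$$
If $\phi\ge0$, dropping the last term leaves an inequality that makes no reference to time.

**Definition 1.** An outcome $x$ is *$c$-calibrated* if for each class $s$ there is a measure $\nu_s$ on pairs $(e,v)\in E_s\times[0,1]$, with marginal $x|_{E_s}$, such that
$$h(e)\le v\le\bar\mu_s\qquad\nu_s\text{-almost everywhere},\tag{3}$$
$$\int\phi'(v)\,(v-\pi(e))\,d\nu_s\le c\int\phi(v)\,d\nu_s\tag{4}$$
for every nonnegative, nondecreasing $\phi\in C^1[0,1]$. Let $\mathcal X_c$ be the set of such outcomes.

The variable $v$ is the valuation at which a transaction takes place. Condition (3) says that the chosen class could beat its rivals if they were all valued at their floors. Condition (4) limits the disappointment $v-\pi(e)$. The set $\mathcal X_c$ is convex and compact, and it is weakly increasing in $c$.

**Definition 2.** An outcome $x$ *uses every class* if $X_s:=x(E_s)>0$ for all $s$. It is then a *valuation equilibrium* if the averages
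$$v^*_s=\frac1{X_s}\sum_{e\in E_s}x(e)\pi(e)$$
satisfy $v_s^*\ge v^*_{s'}$ whenever $x(\psi,s)>0$ and $s'$ meets $\psi$.

This is the concept of Jehiel and Samet (2007) for the decision problem whose menu distribution is the marginal of $x$. Ties may be broken differently in different menus.

## 3 Illustrations

### 3.1 Example: Same Frequencies, Opposite Choices

Each of three classes has a strong, a weak and a plain product, with the following means.

| Class | Strong | Weak | Plain |
|---|---|---|---|
| $A$ | 0.9 | 0.3 | 0.35 |
| $B$ | 0.8 | 0.2 | 0.45 |
| $C$ | 0.7 | 0.1 | 0.55 |

Six menus are equally frequent. Three show a plain product alone. The others pair strong $A$ with weak $B$, strong $B$ with weak $C$, and strong $C$ with weak $A$.

If Nora takes the strong product from every pair, each class averages $0.625$. If she takes the weak one from every pair, each class averages $0.325$. Both outcomes are valuation equilibria, and no ranking of the classes generates either. By Theorem 4, when $\beta_t\to\infty$ each is the limit, with arbitrarily high probability, under some list with these same limiting menu frequencies.

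### 3.2 Example: Memory Helps the Platform

A house brand contains a gem with mean $1$ and a dud with mean $0$. Two other classes have one product each, with means $1/2$ and $1/4$. Apart from a negligible fraction of samples, a quarter of the menus show the gem alone. Another quarter pair the dud with the better rival, and the remaining half pair it with the worse rival.

In equilibrium, with the rivals valued correctly, the house brand is worth $1/3$ and has market share $3/4$.

Against a forgetful learner, the platform does better by grouping menus into long stretches. One gem supports three duds at valuation $1/4$, or one dud at valuation $1/2$. The best allocation of gems yields share $5/6$.

Against a Bayesian, the platform can use each gem twice. It shows all the gems first. It then sells duds against the better rival until the valuation falls to $1/2$, and against the worse rival until it falls to $1/4$. Its share is $1$.

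## 4 Results

### 4.1 The Attainable Outcomes

**Theorem 1.** *Fix the primitives, $w$ and $\delta>0$. There is $\bar\beta<\infty$ such that, whenever $\beta_\infty>\bar\beta$, the following hold as $T\to\infty$.*

*(i) $\Pr(\operatorname{dist}(x_T,\mathcal X_c)>\delta)\to0$, uniformly over all strategies.*

*(ii) For every $x\in\mathcal X_c$ there are lists, one for each horizon $T$, under which $\Pr(\|x_T-x\|\le\delta)\to1$.*

If $\beta_\infty=\infty$, both statements hold for every $\delta$, so $\mathcal X_c$ is exactly the asymptotically attainable set.

Part (i) is a discrete version of (2). Part (ii) has to recover two things that Definition 1 omits: the order of events within a class, and the actual valuations of the rivals.

Within a class, the platform serves transactions in decreasing order of $v$. Condition (4) ensures that the true valuation never falls appreciably below the assigned one. The assignment can also be chosen so that the valuation is nearly at its lowest when the class is finished.

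Across classes, the platform first uses a few samples to put every class at its floor. It then serves one class at a time, in increasing order of *final* valuation. A waiting rival is still at its floor. A finished rival sits at its final valuation, which is no higher than the lowest point the current class will reach. A small fraction of further samples makes all these comparisons strict.

At the two ends of the memory scale the set is a polytope. A *pool* for class $s$ is a nonzero vector $y\in\mathbb R_+^{E_s}$ whose mean payoff, $\sum_e y(e)\pi(e)/\sum_e y(e)$, is at least $h(e)$ for every $e$ in its support.

**Proposition 1.** *(i) An outcome is in $\mathcal X_0$ if and only if it is a finite sum of pools. The set $\mathcal X_0$ is a polytope.*

*(ii) An outcome $x$ is in $\mathcal X_1$ if and only if, for every class $s$ and each of the $n$ floors $\theta$,*
$$\sum_{e\in E_s:\,h(e)\ge\theta}x(e)\,(\pi(e)-\theta)+\sum_{e\in E_s:\,h(e)<\theta}x(e)\,(\pi(e)-\theta)_+\ \ge0 .\tag{5}$$

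In (i), a good transaction belongs to one pool only. In (5), it counts at every level simultaneously. This is the difference seen in Example 3.2.

**Corollary 1.** *(i) An outcome in which Nora always chooses a class with the highest expected payoff in her menu is in $\mathcal X_0$, whatever the menu frequencies.*

*(ii) So is every outcome in which each chosen class averages at least the highest floor.*

*(iii) The set $\mathcal X_c$ contains only outcomes of the kind in (i) if and only if the ranges of the classes are pairwise disjoint.*

*(iv) Let $\beta_\infty=\infty$. Suppose the platform can only permute a given stock of $T$ menus, whose frequencies converge to a distribution $f$ that gives positive weight to every sample. The asymptotically attainable outcomes are the members of $\mathcal X_c$ with menu marginal $f$.*

A suitable order can therefore eliminate all mistakes between classes. But any overlap between two ranges lets some list produce mistakes with positive frequency.

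### 4.2 The Cost of Memory

Let $K(c)=c^{1/(1-c)}$ for $0\le c<1$, and $K(1)=1/\mathrm e$.

**Theorem 2.** *Every $x\in\mathcal X_c$ satisfies*
$$\sum_e x(e)\pi(e)\ \ge\ \sum_e x(e)h(e)-K(c).$$
*No smaller constant works for all primitives.*

Since $K(0)=0$, a forgetful learner secures the safe value without knowing any floor. The examples showing sharpness have homogeneous rivals, which Nora values correctly. She passes them up for worthless products because she still remembers good ones from the same class.

### 4.3 Forgetful Q-learning Is Least Exploitable

Could a more sophisticated use of each class's record protect Nora better? Suppose payoffs are binary. A *coarse valuation rule* replaces (1) by an arbitrary real function, for each class, of the sequence of payoffs received from that class. It may weight observations in any way or test for changes over time. The rule is *consistent* if, for every $m\in[0,1]$, the valuation converges almost surely to $m$ on an i.i.d. Bernoulli($m$) sequence. Choices remain logit.

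For an objective $g\in\mathbb R^E$, let $\mathrm{Val}_T(g)$ be the supremum of $\mathbb E[g\cdot x_T]$ over all strategies.

**Theorem 3.** *Let payoffs lie in $\{0,1\}$ and $\beta_\infty=\infty$. For every consistent coarse valuation rule and every $g$,*
$$\liminf_{T\to\infty}\mathrm{Val}_T(g)\ \ge\ \max_{x\in\mathcal X_0}g\cdot x .$$
*Under forgetful Q-learning, $\mathrm{Val}_T(g)$ converges to this bound for every $g$.*

The proof adjusts the frequency of samples so that each class's payoff record is exactly i.i.d., with a mean selected by the platform. No examination of that record can reveal the manipulation.

Taking $g(e)$ to be the payoff that Nora forgoes in $e$ shows that forgetful Q-learning minimizes worst-case long-run regret among these rules. Bayesian averaging does not attain the bound for all primitives and objectives: by Theorem 2, it can fail for $g=h-\pi$.

### 4.4 A Learning Foundation for All Valuation Equilibria

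The lists in Theorem 1 are tailored to a horizon. Suppose now that the frequencies must converge. Call $x$ *sustainable* if, for every $\varepsilon>0$, some infinite list makes $x_T\to x$ with probability at least $1-\varepsilon$.

**Theorem 4.** *Let $\beta_\infty=\infty$.*

*(i) If $c>0$ and $x$ uses every class, the following are equivalent: (a) $x_T\to x$ with positive probability under some strategy; (b) $x$ is sustainable; (c) $x$ is a valuation equilibrium.*

*(ii) If $c=0$, then for every outcome $x$, (a) and (b) are each equivalent to $x\in\mathcal X_0$.*

To sustain an equilibrium, the list lets tied classes take turns being slightly ahead. While a class leads, Nora sees the menus in which she is meant to choose it. These pay its equilibrium valuation on average, so the lead erodes slowly. The leads shrink to zero, but more slowly than the effects of payoff noise and exploration. Her intended choices are strict at every stage, so stability under independent menus plays no role.

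## 5 Discussion

### 5.1 Assortment Design

Theorem 1 turns the platform's dynamic problem into a static one. Suppose its profit is $g\cdot x$, and inventory or regulation requires its overall menu frequencies to approach a closed convex set $F$. In the limit, it maximizes $g\cdot x$ over the members of $\mathcal X_c$ whose menu marginal lies in $F$. This is a convex program. For Bayesian and forgetful consumers it is a finite linear program.

Auditing how often menus appear may therefore offer little protection. In Example 3.1, the same limiting menu frequencies are compatible with always choosing the better product and with always choosing the worse one.

### 5.2 Scope

The positive parts of the results use samples, although only an arbitrarily small fraction beyond those in the target outcome. If some products cannot be shown alone, Theorem 1(i) still holds, but I do not claim that it is tight.

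Theorem 4 lets sensitivity grow during learning. JS first let time grow and then raise sensitivity, so the theorem does not contradict their selection results. I also do not cover their inverse-propensity or calendar-time step sizes, or a forward-looking learner, whose update would depend on the next menu.

Finally, the ranking of rules depends on the platform's constraints. Memory enlarges the attainable set over a fixed horizon. When frequencies must converge and every class is used, memory confines the platform to valuation equilibria, whereas forgetting leaves it all of $\mathcal X_0$.

## 6 Related Literature

The learning model is from JS. They observe that a platform can promote a category by featuring its best members in singleton menus, and they announce companion work on this mechanism, which I have not seen. Satpathy (2026) extends the model to Markov decision problems. He shows in an example that the spacing of subsidized trials can decide which equilibrium is reached. Esponda and Pouzo (2016) obtain convergence to a given Berk–Nash equilibrium by selecting a suitable asymptotically optimal policy for the agent. In Theorem 4, the agent's rule and prior are given and only the menus are selected.

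The closest work in method studies optimization against mean-based learners, which follow the cumulative payoffs of their actions. Braverman et al. (2018) solve a selling problem. Guruganesh et al. (2024) show that, among linear contracts, it is optimal to build up an action's record and then let it decline in "free fall". The decreasing valuation paths here use the same idea. For general games, Deng et al. (2019) reduce the optimizer's problem to a multidimensional control problem, and Assos et al. (2025) prove computational hardness against multiplicative weights. Theorem 1 is possible because a coarse learner revises only the class she chooses.

Arunachaleswaran et al. (2024) compare learning algorithms through the sets of outcomes that an opponent can induce. They show that no-swap-regret algorithms have the smallest such set among no-regret algorithms. Theorem 3 is an analogue for coarse valuation rules.

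Several ingredients are familiar. Suppressing an option through early bad experiences is the hot-stove effect of Denrell and March (2001), and it underlies attacks that corrupt bandit rewards (Jun et al., 2018; Xu et al., 2021). Here no reward is corrupted. Condition (4) is an occupation-measure relaxation in the spirit of Vinter (1993), and at $c=0$ it is a one-sided form of calibration (Foster and Vohra, 1997). At $c=1$, running averages of decreasing rearrangements and the constant $1/\mathrm e$ also appear in maximal inequalities (Dubins and Gilat, 1978; Hill and Kertz, 1983). Stabilization by an oscillating input without feedback is known as vibrational control (Meerkov, 1980).

## 7 Conclusion

Under the assumptions of Section 2, a coarse learner facing a strategic platform is protected only by the floors of her categories and by a limit on the disappointment that her valuations can absorb. These two restrictions describe all attainable behavior. They give a reason to prefer forgetful Q-learning to Bayesian averaging, and the same scheduling methods support valuation equilibria that independent menus never select. The corresponding problems for competing platforms, and for a platform that controls only some of the menus, remain open.

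## A Appendix: Omitted Proofs

### A.1 Preliminary lemmas

Assumption 2 implies $w(N)\to\infty$, $w(N+1)-w(N)\to c$, and $cN\le w(N)\le w(1)N$ for $N\ge1$. In particular $\sum 1/w(N)=\infty$. Concavity and monotonicity also give, for $M>0$,
$$|w(N)/w(M)-1|\le|N/M-1|.\tag{6}$$

Under logit choice, each available class has probability at least $\exp(-\beta_t)/n$. The classes that trail the best available one by at least $\gamma$ have total probability at most $n\exp(-\beta_t\gamma)$.

**Lemma A.1.** *If $z_j=(1-\lambda_j)z_{j-1}+\lambda_jb_j+m_j$ with $\lambda_j\in[0,1]$, then*
$$|z_J|\le|z_0|\exp\Big(-\sum_{j\le J}\lambda_j\Big)+\max_{j\le J}|b_j|+2\max_{i\le J}\Big|\sum_{j\le i}m_j\Big|.$$

*Proof.* Unroll the recursion. The coefficients of the $b_j$ are nonnegative and sum to at most one. The coefficient of $m_j$ is $\prod_{j<i\le J}(1-\lambda_i)$, which lies in $[0,1]$ and is nondecreasing in $j$. Summation by parts gives the last term. ∎

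**Lemma A.2.** *For all $\gamma,\varepsilon>0$ there is $L$ with the following property. Under every strategy, with probability at least $1-\varepsilon$, each class has valuation within $\gamma$ of its range at all times after its $L$-th observation.*

*Proof.* Apply Lemma A.1 to the valuation of $s$ minus the midpoint of its range, starting at its $L'$-th observation. The $b_j$ are expected payoffs minus the midpoint, so $|b_j|$ is at most half the length of the range. The partial sums of the $m_j$ are values of the martingale
$$\sum_t\mathbf 1\{s_t=s,\ N_{t-1}(s)\ge L'\}\,\frac{r_t-\pi(\psi_t,s_t)}{w(N_{t-1}(s))},$$
whose variance is at most $\sum_{N\ge L'}w(N)^{-2}$. Choose $L'$ by Doob's inequality, and then choose $L$ using $\sum 1/w(N)=\infty$. ∎

A *script* is a deterministic sequence $y_t\in\Delta(E)$. To run it, the platform draws $(\psi_t,\hat s_t)$ from $y_t$, independently of everything else, and shows $\psi_t$. The class $\hat s_t$ is the *target*. By Fubini's theorem, any event concerning the outcomes is at least as likely under some list as under the script. It therefore suffices to construct scripts.

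Write $D_t(s)=y_t(E_s)$ and $M_t(s)=\sum_{j\le t}D_j(s)$. Let $p_t(s)$ be the mean of $\pi$ under $y_t$ conditional on $E_s$, and let $\bar y_t$ be the average of $y_1,\dots,y_t$. The *planned valuations* are $u_0=v_0$ and
$$u_t(s)=u_{t-1}(s)+\frac{D_t(s)}{w(M_{t-1}(s))}\big(p_t(s)-u_{t-1}(s)\big).\tag{7}$$
The script has *margin* $m$ at $t$ if, in every transaction in the support of $y_t$, the target leads all rivals by at least $m$ according to $u_{t-1}$.

Define a *supervised* process as follows. Whenever the target fails to lead all rivals by $\beta_t^{-1/2}$ according to $v_{t-1}$, Nora is forced to choose it. Otherwise she chooses by logit. Couple this process with the true one so that they agree until the first intervention.

**Lemma A.3.** *For $d,\gamma\in(0,1)$ there is $\bar\beta$ with the following property. If $\beta_\infty>\bar\beta$ and $\varepsilon>0$, there is $t_0$ such that, for every $T$ and every script with $D_t(s)\ge d$ for all $s$ and $t\le T$, the supervised process satisfies*
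$$\max_s|v_t(s)-u_t(s)|\le\gamma\quad\text{and}\quad\|x_t-\bar y_t\|\le\gamma\qquad(t_0\le t\le T)$$
*with probability at least $1-\varepsilon$.*

On this event there is no intervention in any period $t\in(t_0,T]$ in which the margin is $3\gamma$ and $\beta_t\ge\gamma^{-2}$. There is also never an intervention when a sample is shown.

*Proof.* Put $\rho=\gamma d/6$ and $\epsilon_t=n\exp(-\sqrt{\beta_t})$. Choose $\bar\beta$ so that $\lim\epsilon_t<\rho/4$. Given the past, the law of the realized transaction is within $2\epsilon_t$ of $y_t$.

By Azuma's inequality and a union bound, there is $t_1$, independent of the script, such that with probability at least $1-\varepsilon/2$ we have $\|x_t-\bar y_t\|\le\rho$ for all $t\in[t_1,T]$. Take $t_1$ large enough that $2\epsilon_t\le\rho$ from then on.

Fix $s$ and drop it from the notation. On this event $|N_t/M_t-1|\le\rho/d$, so $N_t\ge dt/2$. By concavity, the step size $a_t=1/w(N_{t-1})$ then satisfies
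$$\frac1{w(t-1)}\le a_t\le \frac{2}{d\,w(t-1)}\qquad(t>t_1).$$
Write
$$v_t-v_{t-1}=a_t\big[D_t(p_t-v_{t-1})+b_t+\xi_t\big],$$
where $|b_t|\le2\epsilon_t$ and $\xi_t$ is a martingale difference bounded by $2$. With $z_t=v_t-u_t$, subtracting (7) gives
$$z_t=(1-a_tD_t)z_{t-1}+a_tD_t\Big[\frac{b_t}{D_t}+\Big(1-\frac{w(N_{t-1})}{w(M_{t-1})}\Big)(p_t-u_{t-1})\Big]+a_t\xi_t .$$
By (6), the bracket is at most $2\rho/d=\gamma/3$ in absolute value.

The martingale $\sum_{t>t_1}a_t\xi_t\mathbf 1\{N_{t-1}\ge d(t-1)/2\}$ has variance at most $16d^{-2}\sum_{j\ge t_1}w(j)^{-2}$. After enlarging $t_1$, Doob's inequality keeps it within $\gamma/6$ of zero, for all classes, with probability at least $1-\varepsilon/2$. Lemma A.1 now gives
$$|z_t|\le\exp\Big(-d\sum_{t_1\le j<t}1/w(j)\Big)+\frac{2\gamma}3 .$$
Choose $t_0\ge t_1$ so that the first term is at most $\gamma/3$. ∎

Finally, put $\phi(v)=\int_0^vg$ in (4). This gives
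$$\int g(v)(v-\pi(e))\,d\nu_s\le c\int_0^1g(\theta)\,\nu_s\{v>\theta\}\,d\theta\tag{8}$$
for all continuous $g\ge0$. This is an inequality between two finite signed measures, so it extends to all bounded Borel $g\ge0$. Conversely, (8) implies (4), because $\phi(0)\ge0$.

### A.2 Theorem 1

**Part (i).** By compactness, there are $\gamma>0$ and a finite set $\Phi$ of nonnegative, nondecreasing $C^2$ functions with the following property. Suppose a probability measure on $E\times[0,1]$

- puts mass at most $\gamma$ on pairs that violate (3) by more than $\gamma$, and
- satisfies (4) up to an error $\gamma$, for every class and every $\phi\in\Phi$.

Then its marginal is within $\delta$ of $\mathcal X_c$. Indeed, if this failed, let $\gamma\downarrow0$ and let $\Phi$ increase to a $C^1$-dense family of test functions. A weak limit of counterexamples would satisfy Definition 1, with a marginal at distance at least $\delta$ from $\mathcal X_c$.

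Apply this to the empirical measure of the pairs $((\psi_t,s_t),v_{t-1}(s_t))$, $t\le T$.

For the first condition, take $L$ from Lemma A.2 with tolerance $\gamma/2$ and an arbitrary $\varepsilon$. On the event of that lemma, a period can violate (3) by more than $\gamma$ in only two ways.

The first is that some available class has fewer than $L$ observations. Each such period gives that class an observation with probability at least $\exp(-\beta_T)/n$. The expected number of these periods is therefore at most $n^2L\exp(\beta_T)=o(T)$.

The second is that Nora chooses a class that trails by at least $\gamma/2$. Choose $\bar\beta$ with $n\exp(-\bar\beta\gamma/2)\le\gamma/2$. The frequency of these periods is then at most $\gamma/2+o(1)$ in probability. Since $\varepsilon$ is arbitrary, the first condition holds with probability tending to one.

For the second condition, fix $s$ and $\phi\in\Phi$. Let $z_j$ be the valuation of $s$ after $j$ observations, $r_{(j)}$ its $j$-th payoff, and $N=N_T(s)$. Taylor's theorem gives
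$$w(j+1)\phi(z_{j+1})-w(j)\phi(z_j)=\phi'(z_j)(r_{(j+1)}-z_j)+\big(w(j+1)-w(j)\big)\phi(z_{j+1})+O(1/w(j)).$$
Sum over $j<N$, and use $w(j+1)-w(j)\to c$ and $w(j)\to\infty$:
$$\sum_{j<N}\big[\phi'(z_j)(r_{(j+1)}-z_j)+c\phi(z_j)\big]=w(N)\phi(z_N)+o(T)\ge-o(T).$$
The error bound is deterministic and uniform in $N\le T$. Replacing realized payoffs by their expectations $\pi$ changes the sum by a martingale with variance $O(T)$. Dividing by $T$ gives the second condition. All estimates are uniform over strategies.

**Part (ii).** Since $\mathcal X_c$ is compact, it suffices to treat each point of a finite $\delta/2$-net. So fix $x\in\mathcal X_c$, a small $\eta\in(0,1/2)$, and a grid size $0<\Delta<\eta(\kappa/2)^n$. Steps 1 and 2 concern one class $s$ with $x(E_s)>0$.

*Step 1: Raising the assigned valuations.* Let $P(v)$ be a Borel version of the conditional mean of $\pi(e)$ given $v$ under $\nu_s$. Replace $v$ by $v'=\max\{v,P(v)\}$. This preserves (3). For bounded Borel $g\ge0$,
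$$\int g(v')(v'-\pi)\,d\nu_s=\int g(v)\mathbf 1\{P(v)<v\}(v-\pi)\,d\nu_s .$$
The right side is nonnegative. By (8) and $v'\ge v$, it is at most $c\int g(\theta)\nu_s\{v'>\theta\}\,d\theta$. We may therefore assume that (8) holds and that its left side is nonnegative for every such $g$.

*Step 2: Ordering one class.* Divide the values of $v$ into intervals $[\theta,\theta+\Delta)$ with $\theta\in\Delta\mathbb Z$. Let $\theta_1>\dots>\theta_J$ be the left endpoints of the intervals with positive mass. Let $x^j$ be the marginal on $E_s$ of the $j$-th part of $\nu_s$, with mass $b_j$ and mean payoff $p_j$. Put $B_j=b_1+\dots+b_j$ and $B_0=0$. Taking $g$ to be the indicator of the $j$-th interval gives
$$p_j\le\theta_j+\Delta,\qquad b_j(\theta_j-p_j)\le c\Delta B_j .\tag{9}$$

Define $U_0=\bar\mu_s$ and
$$U_j=(1-\lambda_j)U_{j-1}+\lambda_jp_j,\qquad\lambda_j=1-(B_{j-1}/B_j)^{1/c},$$
with $\lambda_j=1$ if $c=0$. For $0<c\le1$, Bernoulli's inequality gives $\lambda_j\le b_j/(cB_j)$. Hence (9) implies $\lambda_j(\theta_j-p_j)\le\Delta$. This also holds for $c=0$, where $\theta_j\le p_j$.

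If $U_{j-1}\ge\theta_j$, it follows that $U_j\ge\theta_j-\Delta$, which is at least $\theta_{j+1}$ when $j<J$. Since $U_0\ge\theta_1$, these bounds hold for all $j$. Every $e$ in the support of $x^j$ has $h(e)<\theta_j+\Delta$, so
$$\min\{U_{j-1},U_j\}\ge h(e)-2\Delta .\tag{10}$$
For $i>j$, (9) gives $p_i\le\theta_{j+1}+\Delta\le U_j+\Delta$. The final value $U^*_s:=U_J$ therefore satisfies
$$U_s^*\le U_j+\Delta\qquad(0\le j\le J).\tag{11}$$

*Step 3: Ordering the classes.* Order the classes used by $x$ by increasing $U_s^*$. Give the $i$-th class the parameter $\eta_s=\eta(\kappa/2)^{n-i}$. Thus $\eta_s\le\eta$, $\eta_s\kappa/2>\Delta$, and $\eta_{s'}\le\eta_s\kappa/2$ whenever $s'$ precedes $s$.

The script has finitely many phases, each specified by a vector of masses on $E$. Within a phase, $y_t$ is the normalized vector. The $T$ periods are divided among the phases in proportion to their total masses.

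Fix a small $\zeta>0$. The opening phase has mass $\zeta^2$ of floor samples of each class. Then each class $s$ used by $x$ has, in its turn:

1. a phase with mass $\zeta$ of its ceiling samples;
2. for $j=1,\dots,J$, a phase with masses $(1-\eta_s)x^j$ and mass $\eta_sb_j$ of its ceiling samples;
3. a phase with mass $\eta B_J/(1-\eta)$ of its floor samples.

Each of these phases also has mass $\zeta^2$ of floor samples of every other class. The shares $D_t$ are thus bounded below independently of $T$. For small $\zeta$ and large $T$, $\|\bar y_T-x\|=O(\eta)$.

*Step 4: The margin.* Consider a phase in which a class has mean payoff $p$ and its cumulative mass rises from $m^-$ to $m^+$. By (7), its planned valuation moves monotonically toward $p$. Because $w(N)/N\to c$, the distance to $p$ is multiplied by a factor that converges to $(m^-/m^+)^{1/c}$ as $T\to\infty$. The limit is zero if $c=0$ or $m^-=0$.

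Let $T\to\infty$ and then $\zeta\to0$. The limiting planned valuations are as follows.

- A class whose turn has not begun, or which has no turn, is at its floor.
- The active class $s$ moves during the $j$-th phase of item 2 between the values $(1-\eta_s)U+\eta_s\bar\mu_s$ for $U=U_{j-1}$ and $U=U_j$.
- A finished class $s'$ entered item 3 with valuation at most $U^*_{s'}+\eta_{s'}$. That phase multiplied its distance from the floor by at most $1-\eta$, and later phases did not raise it. Since $\eta_s\le\eta$, its valuation is at most $(1-\eta_s)U^*_{s'}+\eta_s\underline\mu_{s'}+\eta_{s'}$.

Only transactions in the support of some $x^j$ have rivals. Let $s'$ be such a rival of $s$. By (3) and Assumption 1, $\bar\mu_s-\underline\mu_{s'}\ge\kappa$. If $s'$ is not finished, (10) shows that $s$ leads by at least $\eta_s\kappa-2\Delta>0$. If $s'$ is finished, (11) and $U_{s'}^*\le U_s^*$ show that $s$ leads by at least
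$$\eta_s\kappa-\Delta-\eta_{s'}\ge\eta_s\kappa/2-\Delta>0 .$$

Fix $\zeta$ small enough. For some $\gamma\in(0,\eta)$ and all large $T$, the script then has margin $3\gamma$ throughout.

Apply Lemma A.3, enlarging $\bar\beta$ beyond $\gamma^{-2}$. For large $T$, the opening phase lasts beyond $t_0$ and until $\beta_t\ge\gamma^{-2}$. So, with probability tending to one, there is no intervention and $\|x_T-x\|=O(\eta)$. Taking $\eta$ small completes the proof. ∎

### A.3 Proposition 1 and Corollary 1

*Proposition 1(i).* Given $\nu_s$, split it according to the largest floor $\theta$ that does not exceed $v$. On each part $h(e)\le\theta$, because $h(e)$ is a floor and $h(e)\le v$. By (8) with $c=0$, the mean payoff on that part is at least $\theta$. Each nonzero part is therefore a pool.

Conversely, give all transactions in a pool the value $v$ equal to the pool's mean payoff. Then (3) holds and the left side of (4) is zero.

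The first paragraph shows that one vector $y$ for each class and each floor $\theta$ suffices. The conditions on it are linear: $y\ge0$, $y$ is supported on $\{h\le\theta\}$, and $\sum_e y(e)(\pi(e)-\theta)\ge0$. So $\mathcal X_0$ is a polytope.

*Proposition 1(ii).* Write $\Lambda(\theta)$ for the left side of (5). With $c=1$ and $g=\mathbf 1_{[\theta,1]}$, (8) becomes
$$\int_{v\ge\theta}(\pi-\theta)\,d\nu_s\ge0 .$$
Transactions with $h(e)\ge\theta$ lie entirely in $\{v\ge\theta\}$. Any other transaction contributes at most $x(e)(\pi(e)-\theta)_+$. Hence $\Lambda(\theta)\ge0$.

Conversely, suppose (5) holds. Then $\Lambda(\theta)\ge0$ for every real $\theta$. Above the highest floor all its terms are nonnegative. Otherwise, raising $\theta$ to the nearest floor weakly above it does not increase $\Lambda$.

Arrange the mass $x|_{E_s}$ in decreasing order of $k(e)=\max\{\pi(e),h(e)\}$, mixing transactions with equal $k$ evenly. Let $u(N)$ be the mean payoff of the first $N$ units. Since
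$$\Lambda(\theta)=\sum_{e\in E_s:\,k(e)\ge\theta}x(e)(\pi(e)-\theta),$$
we have $u\ge k$ at the end of each group. The function $u$ is constant on the first group and monotone on each later one. Therefore $h(e)\le k(e)\le u\le\bar\mu_s$ throughout. Also $Nu'=P-u$, where $P$ is the current group's mean payoff. By (2), the joint measure of $(e,u)$ satisfies (4). ∎

*Corollary 1.* In (i), every transaction used has $\pi(e)\ge h(e)$ and is a pool by itself. In (ii), each nonzero $x|_{E_s}$ is a pool.

For (iii), suppose the ranges are disjoint. Then (3) forces the chosen class to have the highest range on the menu. Suppose instead that the ranges of $s$ and $s'$ meet, so that $\underline\mu_s<\bar\mu_{s'}$ and $\underline\mu_{s'}<\bar\mu_s$. Choosing the worst member of $s$ over the best member of $s'$ is a mistake. Together with enough ceiling samples of $s$, this transaction forms a pool. The normalized pool lies in $\mathcal X_0\subseteq\mathcal X_c$.

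For (iv), necessity follows from Theorem 1(i). For sufficiency, note that the script built for $x$ uses only samples and menus used by $x$. Take a resulting list with horizon $\lfloor(1-\lambda)T\rfloor$ and accuracy $\delta<\lambda\min\{f(\psi):f(\psi)>0\}$. For large $T$, its menu frequencies are within $\delta$ of $f$, so it fits within the stock. Show the remaining menus at the end, and let $\lambda\to0$. ∎

### A.4 Theorem 2

For $c=0$, use $\phi(v)=v$ in (4), together with (3). Showing one floor sample repeatedly gives equality.

Let $c>0$ and $K=K(c)$, so that $K^c=K/c$. Set $\phi=0$ on $[0,K]$. On $[K,1]$ set
$$\phi(v)=\frac{v-v^c}{1-c}+\frac Kc\quad(c<1),\qquad\phi(v)=v\log v+K\quad(c=1).$$
Direct calculation gives $\phi(K)=\phi'(K)=0$, $0\le\phi'\le1$, and
$$v(1-\phi'(v))+c\phi(v)=\min\{v,K\}.$$
Let $\nu=\sum_s\nu_s$. By (3), (4) and $\pi\ge0$,
$$\sum_ex(e)(h(e)-\pi(e))\le\int(v-\pi)\,d\nu\le\int\big[(1-\phi'(v))(v-\pi)+c\phi(v)\big]d\nu\le K .$$

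For sharpness, let class $s$ have two members, with means $0$ and $1$. Add one-product classes with means $1/L,\dots,(L-1)/L$, where $L>1/K$. Index a unit mass of transactions by $N\in(0,1]$, with $s$ chosen in all of them.

- For $N\le K^c$, set $u(N)=1$ and pair the good member of $s$ with the best rival.
- For $N>K^c$, set $u(N)=KN^{-1/c}$ and pair the bad member with the best rival whose mean is at most $u(N)$.

Then (3) holds and $cNu'=\pi-u$. By (2), the outcome is in $\mathcal X_c$. Since $h\ge u-1/L$, its shortfall is at least
$$\int_{K^c}^1KN^{-1/c}\,dN-\frac1L=K-\frac1L .\qquad∎$$

### A.5 Theorem 3

The statement about forgetful Q-learning follows from Theorem 1.

For the lower bound, Proposition 1(i) shows that $g\cdot x$ is maximized over $\mathcal X_0$ at a pool $y$ of unit mass. Let $s$ be its class and $p$ its mean payoff. Every rival $s'$ appearing in $y$ has $\underline\mu_{s'}\le p$ and $\underline\mu_{s'}<\bar\mu_s$.

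Fix $\eta>0$. Choose $m'$ in the relative interior of the range of $s$ and above all these rivals' floors. Put
$$m_s=\frac{p+\eta m'}{1+\eta},$$
which has the same two properties. For each $s'\ne s$, choose $m_{s'}$ in the relative interior of its range, with $m_{s'}<m_s$ if $s'$ is a rival in $y$.

In each period the platform assigns weights to menus as follows. It gives total weight $1$ to the menus of $y$, in the proportions of $y$. It gives weight $\eta$ to samples of each class, with mean $m'$ for $s$ and mean $m_{s'}$ for $s'\ne s$. Using Nora's current choice probabilities $\sigma_t$, it computes for each class $i$ the imbalance
$$I_t(i)=\sum_{\psi\text{ meeting }i}\text{weight}(\psi)\,\sigma_t(i\mid\psi)\,\big(\pi(\psi,i)-m_i\big).$$

All imbalances would vanish if Nora chose $s$ surely in the menus of $y$. Hence $|I_t(i)|\le q_t$, where $q_t$ is the probability that she fails to choose $s$ in a menu drawn from $y$.

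If the range of $i$ is a single point, then $I_t(i)=0$. Otherwise $m_i$ is interior, and the platform cancels $I_t(i)$ by adding weight $O(q_t)$ to the floor or ceiling sample of $i$. It then normalizes the weights and draws the menu.

Each class is chosen with conditional probability bounded away from zero, and hence infinitely often. Conditional on the past and on $i$ being chosen, the payoff is Bernoulli($m_i$). The record of class $i$ is therefore i.i.d. Bernoulli($m_i$), and consistency makes its valuation converge to $m_i$ almost surely.

Since $m_s$ exceeds $m_{s'}$ for every rival and $\beta_t\to\infty$, we have $q_t\to0$. By the strong law for martingale differences, $x_T$ converges almost surely to an outcome within $2n\eta$ of $y$. Take expectations and let $\eta\to0$. ∎

### A.6 Theorem 4

Clearly (b) implies (a). For $c=0$, (a) implies $x\in\mathcal X_0$ by Theorem 1(i).

**Necessity when $c>0$.** Work on the event $x_T\to x$ and fix a class $s$. Let $S_N$ be the sum of its first $N$ payoffs minus $Nv_s^*$. The strong law for martingale differences gives $S_N=o(N)$ almost surely on this event.

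Let $z_N$ be its valuation after $N$ observations, and put $\tilde z_N=z_N-v^*_s-S_N/w(N-1)$. Then (1) gives
$$\tilde z_{N+1}=\Big(1-\frac1{w(N)}\Big)\tilde z_N+\frac1{w(N)}\cdot\frac{S_N}{w(N-1)}\big(w(N)-w(N-1)-1\big).$$
Because $c>0$, $S_N/w(N-1)\to0$. Lemma A.1 then yields $\tilde z_N\to0$, so $z_N\to v_s^*$. As $\beta_t\to\infty$, any transaction in which the chosen class has lower $v^*$ than a rival has limiting frequency zero. Thus $x$ is a valuation equilibrium.

**Sufficiency.** Split $x$ into finitely many *pieces*, each belonging to one class. If $c>0$, the pieces are the vectors $x|_{E_s}$. If $c=0$, they are the pools of Proposition 1.

The script opens with samples only and continues in rounds. An *$\eta$-round* starting at time $\tau$ has two stretches for each piece. For a piece of class $s$ and mass $b$, they are:

- *Preparation*, lasting $\lceil C\eta\tau\rceil$ periods. Only samples are shown, with equal shares for all classes. The constant $C$ is fixed below.
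- *Trading*, lasting $\lceil\sqrt\eta\,b\tau\rceil$ periods. With probability $1-\eta$ the transaction is drawn from the normalized piece. Otherwise it is a sample, with equal shares for all classes.

For small $\eta$ and $\tau\ge1/\eta$, the round lasts $O(\sqrt\eta\,\tau)\le\tau$ periods. The average of $y_t$ over the round is $x+O(\sqrt\eta)$, and all shares are at least $\eta/n$. It remains to choose the means of the samples so that the margin is at least $\eta\kappa/(2n)$, for small $\eta$ and sufficiently large $\tau$.

*Case $c=0$.* Open with floor samples in equal shares, and take $C=1$. In both stretches, use ceiling samples for $s$ and floor samples for all other classes. Preparation brings every planned valuation within
$$\exp\big(-\eta\tau/(n\,w(2\tau))\big)$$
of the corresponding endpoint. This bound tends to zero as $\tau\to\infty$, because $c=0$.

During trading, the rivals stay near their floors. The mean payoff of $s$ puts weight at least $\eta/n$ on $\bar\mu_s$ and the rest on the pool's mean. It therefore exceeds each rival's floor by at least $\eta\kappa/n$. The planned valuation of $s$ moves from near its ceiling toward this mean, which gives the required margin.

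*Case $c>0$.* Open with samples of each class $s$ in share $X_s$ and with mean $v_s^*$. Continue until all planned valuations are within $\eta/8$ of $v^*$, where $\eta$ is the parameter of the first round. Each round gives class $s$ a share $X_s-O(\sqrt\eta)$. For small $\eta$, it follows that $M_\tau(s)\ge X_s\tau/2$ at the start of every round.

Call a class *pinned* if $v_s^*$ is its floor or its ceiling. All its transactions in the support of $x$ then have expected payoff $v_s^*$. Give its samples that mean as well. By (7),
$$|u_t(s)-v_s^*|\le\exp\Big(-\int_0^{M_t(s)}\frac{dN}{w(N)}\Big),$$
which is at most $\eta/8$ throughout the round when $\tau$ is large.

In the preparation for $s$, steer $u(s)$ to $v_s^*+\eta$ if $s$ is not pinned. Steer every other unpinned class $s'$ to $v^*_{s'}-\eta$. Once a class arrives, hold it there with samples whose mean equals its planned valuation.

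This is feasible for a fixed constant $C$. The parameter $\eta$ will at most halve between rounds, so the distance to travel is at most $3\eta$. Unpinned valuations stay a fixed distance from the endpoints of their ranges, and $w(M_t)\le2w(1)\tau$. Each period can therefore move them, in either direction, by any amount up to a constant times $1/\tau$.

During trading, give the samples of each unpinned class a mean equal to its current planned valuation. Unpinned rivals then do not move. If $s$ is unpinned, $u(s)-v_s^*$ is multiplied over the stretch by a factor of at least
$$1-\frac{\lceil\sqrt\eta\,X_s\tau\rceil}{cX_s\tau/2}\ge\frac12 .$$

By Assumption 1, two classes with equal $v^*$ cannot both be pinned. So $s$ leads each tied rival by at least $\eta/2-\eta/8\ge\eta\kappa/(2n)$. Since $x$ is a valuation equilibrium, every other rival has strictly lower $v^*$, and for small $\eta$ it trails by more.

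*Joining the rounds.* Fix a small $\eta_0$. For $k\ge1$ put
$$\eta_k=2^{-k}\eta_0,\qquad d_k=\eta_k/n,\qquad\gamma_k=\eta_k\kappa/(6n).$$
Choose $T_k$ large enough for the preceding estimates with $\eta=\eta_k$. Require also that $\beta_{T_k}\ge\gamma_k^{-2}$, and that $T_k$ exceed the time $t_0$ of Lemma A.3 for $(d_k,\gamma_k,2^{-k}\varepsilon)$.

End the opening at $T_1$. For each $k$ in turn, run at least one $\eta_k$-round, and continue with such rounds until one ends after $T_{k+1}$.

All shares are at least $d_k$ up to the end of the last $\eta_k$-round. Apply Lemma A.3 to that initial segment, for each $k$, and take a union bound. With probability at least $1-\varepsilon$, there is never an intervention and $\|x_t-\bar y_t\|\to0$. The round averages converge to $x$, and each round is a vanishing fraction of elapsed time, so $\bar y_t\to x$. Hence $x$ is sustainable. ∎
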